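# The Price of Linearity in Value-Directed Compression of POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A POMDP has a small lossless linear compression exactly when the value functions of its policies span a small subspace. We determine what survives of this principle when the value functions are only close to a small subspace. Suppose they lie within $\epsilon$ of a $k$-dimensional subspace, and the horizon is $H\le k$. We show that the worst-case error of the best linear compression is $k^{\Theta(\log H)}\epsilon$. The upper bound needs $kH$ dimensions, while the lower bound holds even with $2^{k^{\Omega(1)}}$ dimensions. In particular, $\epsilon$ can be smaller than any inverse polynomial while every linear compression of polynomial size is essentially no better than predicting zero. If the compressed dynamics may be nonlinear, $k+1$ dimensions always give error at most $2H\epsilon$.

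## 1 Introduction

An agent in a partially observable Markov decision process (POMDP) acts on a belief state whose dimension is the number of states. Much of this belief may have no bearing on future reward, so it is natural to look for a smaller model that predicts the same values.

Poupart and Boutilier [15] introduced *value-directed compression* for this purpose. They showed that the best lossless linear compression is given by a Krylov subspace; predictive state representations [12] rest on similar algebra. Thus a subspace that *represents* all value functions automatically carries linear dynamics that *compute* them. Since lossless compressions are rare, they also proposed a search for lossy ones, and truncated Krylov iteration was added in [14]. These methods bound the error by the residuals of the compression found, but do not say when a good compression exists. Wang et al. [20] observed that the compressed values can diverge even when the residuals are tiny. Nonlinear compressions have also been used [16], though they give up the piecewise linear convex value functions on which standard solvers rely.

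In this paper, we ask whether an accurate linear compression must exist when all value functions are *nearly* in a small subspace. We first show that the error need grow by at most a quasi-polynomial factor, by adapting an argument of Guth Jarkovský et al. [9]. Our main result is a matching lower bound, which holds for all linear compressions, however they are found, and even if they are allowed exponentially many dimensions. The loss is caused by the linearity of the dynamics alone: with a linear compression map and nonlinear dynamics, the factor is only twice the horizon.

## 2 Background and Notation

### 2.1 POMDPs

We consider finite sets of states $\mathcal S$, actions $\mathcal A$ and observations $\mathcal Z$, a reward column vector $R$, and a discount $0<\gamma\le1$. The matrix $T^{a,z}$ has entries $Pr(s',z|s,a)$. Beliefs are row vectors.

A *plan* $\pi$ either stops, with value $0$, or consists of an action $a$ and a plan $\pi_z$ for each observation, with value

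$$V^\pi=R+\gamma\sum_z T^{a,z}V^{\pi_z}.\tag{1}$$

Given a horizon $H$, we consider plans that collect at most $H$ rewards on each branch. A *history* $u$ is a sequence of $|u|$ action-observation pairs, and $T^u$ is the corresponding product of matrices. We write $u\in\pi$ if $\pi$ collects a reward after $u$, so that $V^\pi=\sum_{u\in\pi}\gamma^{|u|}T^uR$. The value functions span the same space as the Krylov vectors $T^uR$ with $|u|<H$.

### 2.2 Linear Compressions and Widths

A *linear compression* of dimension $m$ consists of an $|\mathcal S|\times m$ matrix $F$, a vector $\tilde R$ and $m\times m$ matrices $\tilde T^{a,z}$. Their entries are arbitrary reals. The compressed values $\tilde V^\pi$ are defined by Eq. 1 with $\tilde R$ and $\tilde T^{a,z}$. We compare two quantities:

$$e_m=\inf_{F,\tilde R,\tilde T}\ \max_\pi\|V^\pi-F\tilde V^\pi\|_\infty,\qquad w_k=\min_{\dim E\le k}\ \max_\pi\ \min_{v\in E}\|V^\pi-v\|_\infty .$$

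The first is the best achievable policy evaluation error, the criterion called $\epsilon_V$ in [15]. The second is the *Kolmogorov width* of the value functions, which ignores the dynamics. Clearly $w_k\le e_k$.

### 2.3 Projections and Inequalities

We use three classical facts.

- *Kadec–Snobar* [10]: a $k$-dimensional subspace of a normed space is the range of a linear projection of norm at most $\sqrt k$.
- *Markov's inequality*: if a real polynomial of degree at most $D$ is bounded by $B$ on $[-K,K]$, its derivative is bounded there by $BD^2/K$.
- *Hoeffding's inequality*: the mean of $n$ independent signs deviates from its expectation by more than $\delta$ with probability at most $2e^{-n\delta^2/2}$.

## 3 Compressions from Widths

### 3.1 Nonlinear Dynamics

If the compressed dynamics are unrestricted, small width is all that is needed. The argument is the usual one for approximate information states [19], and we include it for comparison.

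Let the columns of $F$ span a subspace attaining $w_k$, and let $f(b)=(b\mathbf 1,bF)$ for nonnegative $b$. For each $\tilde b$ in the range of $f$, fix a nonnegative $b'$ with $f(b')=\tilde b$, and set $\tilde R(\tilde b)=b'R$ and $\tilde T^{a,z}(\tilde b)=f(b'T^{a,z})$. Plans are evaluated by $\tilde V^\pi(\tilde b)=\tilde R(\tilde b)+\gamma\sum_z\tilde V^{\pi_z}(\tilde T^{a,z}(\tilde b))$.

**Theorem 1** *For every belief $b$ and plan $\pi$, $|bV^\pi-\tilde V^\pi(f(b))|\le2Hw_k$.*

**Proof** We prove the bound $2hw_k\|b\|_1$ for nonnegative $b$ and horizon $h$, by induction. Let $b'$ be the vector chosen for $f(b)$. Since $\sum_z\|b'T^{a,z}\|_1=\|b\|_1$, the inductive hypothesis puts $\tilde V^\pi(f(b))$ within $2(h-1)w_k\|b\|_1$ of $b'V^\pi$. Since $(b-b')F=0$, we also have $|(b-b')V^\pi|\le2w_k\|b\|_1$. ∎

### 3.2 Linear Dynamics

To obtain linear dynamics we could project onto the subspace after every step, but the resulting error bound is exponential in $H$. It is better to merge approximations along a binary tree. This idea is due to Guth Jarkovský et al. [9], who used it for matrix product density operators; Savostyanov [17] analyzes tensor cross interpolation with a similar recursion. Only the choice of norm is specific to POMDPs.

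**Theorem 2** *Every POMDP satisfies $e_{kH}\le4H(1+2\sqrt k)^{\lceil\log_2H\rceil+1}\,w_k$.*

**Proof** For $0\le t<H$, let $Y_t$ be the space of functions on histories of length less than $H-t$. Give it the norm $\|y\|=\max_\pi\sum_{u\in\pi}|y(u)|$, over plans of horizon $H-t$. Continuations of distinct histories can be chosen independently, so for $y\in Y_0$,

$$\|y\|=\max_\pi\Big(\sum_{u\in\pi,|u|<t}|y(u)|+\sum_{u\in\pi,|u|=t}\|y(u\,\cdot)\|\Big).\tag{2}$$

Any set of histories of equal length in a plan is the difference of two plans. Splitting by length and sign gives $\|y\|\le4H\max_\pi|\sum_{u\in\pi}y(u)|$.

A *table* $g$ gives a function $g(s,\cdot)\in Y_0$ for each state, and $\|g\|=\max_s\|g(s,\cdot)\|$. Let $\mathcal G_t(g)\subseteq Y_t$ be the span of all $g(s,u\,\cdot)$ with $|u|=t$. Call $g$ *thin at $t$* if this span has dimension at most $k$. The true table is $g^*(s,u)=\gamma^{|u|}(T^uR)(s)$.

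Let $P_0$ be a projection of norm at most $\sqrt k$ onto a subspace attaining $w_k$, and put $g_0(s,u)=\gamma^{|u|}(P_0T^uR)(s)$. As $\|(I-P_0)V^\pi\|_\infty\le(1+\sqrt k)w_k$, we get $\|g_0-g^*\|\le\delta_0:=4H(1+\sqrt k)w_k$. Let $g_t$ equal $g^*$ on histories shorter than $t$, and let

$$g_t(s,uv)=\gamma^t\sum_{s'}T^u_{ss'}\,g_0(s',v)\qquad(|u|=t).$$

Then $g_t$ is thin at $t$. The weights $T^u_{ss'}$, over all $s'$ and all $u\in\pi$ of length $t$, sum to at most one, so $\|g_t-g^*\|\le\delta_0$.

Now suppose $g'$ is thin on $[t_1,t_2)$, $g''$ is thin on $[t_2,t_3)$, and both are within $\delta$ of $g^*$. Take a projection of $Y_{t_2}$ onto $\mathcal G_{t_2}(g'')$ of norm at most $\sqrt k$. Let $\hat P$ apply it to each $g(s,u\,\cdot)$ with $|u|=t_2$, leaving shorter histories unchanged. By Eq. 2, $\|\hat P\|\le\sqrt k$. Since $\hat Pg''=g''$, we obtain $\|\hat Pg'-g^*\|\le(1+2\sqrt k)\delta$. For $t\ge t_2$ we have $\mathcal G_t(\hat Pg')\subseteq\mathcal G_t(g'')$, and for $t<t_2$ the space $\mathcal G_t(\hat Pg')$ is a linear image of $\mathcal G_t(g')$. Hence $\hat Pg'$ is thin on $[t_1,t_3)$.

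After $\lceil\log_2H\rceil$ rounds of merging we have a table $g$ that is thin everywhere and within the stated distance of $g^*$. Take $\bigoplus_t\mathcal G_t(g)$ as the compressed belief space. Row $s$ of $F$ is $g(s,\cdot)$, the map $\tilde T^{a,z}$ sends $y$ to $y(az\,\cdot)/\gamma$ (and the last summand to zero), and $\tilde R$ evaluates at the empty history. Then $(F\tilde V^\pi)(s)=\sum_{u\in\pi}g(s,u)$, which proves the claim. ∎

Note that the bound does not depend on the number of states, actions or observations.

## 4 Limits of Linear Compressions

One might expect the factor in Theorem 2 to be an artifact of the proof. When error is measured by a sum of squares, projections have norm one and the corresponding factor is only $\sqrt H$ [13]; see [3] for related bounds on weighted automata. However, a planner maximizes over plans and so needs a max-norm guarantee. In that norm the factor is necessary.

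**Theorem 3** *There are absolute constants $c>0$ and $H_0$ with the following property. For all $k\ge H\ge H_0$ and $\gamma\in[1-1/H,1]$, there is a POMDP with $\|V^\pi\|_\infty\le1$ for all $\pi$ such that*

$$w_k\le k^{-c\log H}\qquad\text{and}\qquad e_m\ge0.99\quad\text{for all }m\le2^{k^c}.$$

*Consequently, for $kH\le m\le2^{k^c}$, the supremum of $e_m/w_k$ over all POMDPs is $k^{\Theta(\log H)}$.*

In particular, no bound of the form $e_m\le\mathrm{poly}(k,H)\,w_k^\alpha$ holds in this range for any fixed $\alpha>0$. Functions that are easy across each two-party split but hard for several parties are known in communication complexity [6]. The difficulty here is that the error across each split must be superpolynomially small.

Section 4.1 exhibits a matrix product that low-degree polynomials cannot evaluate, under a promise on the matrices. Sections 4.2 and 4.3 build a POMDP of small width whose reward checks this promise. Section 4.4 shows that a linear compression of this POMDP yields a low-degree polynomial.

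Throughout, $N$ is a sufficiently large integer, $J\ge1$, and

$$r=2^J+1\le N,\qquad D=N^3,\qquad L=N^{15},\qquad K=N^{23}.$$

### 4.1 Matrix Chains with Hidden Entries

We use matrices indexed by *channels* $0,\dots,J$, with the submultiplicative norm $\|M\|=\max_i\sum_jN^{|i-j|}|M_{ij}|$. Entries in row $J$ or column $J$ are *hidden*, and the rest are *visible*. A *chain* is a sequence $M=(M_1,\dots,M_r)$, and its *value* is $(M_1\cdots M_r)_{00}$. It is *$B$-stable* if $\|M_s\cdots M_t\|\le B$ for all $s\le t$. Writing $E_{ij}$ for the matrix units, let $M[v]=(vE_{00},E_{00},\dots,E_{00})$.

In a stable chain, the hidden entries of any one matrix affect the value very little, since a trip to channel $J$ and back is damped by $N^{-2J}$. Nevertheless, we will see that a bounded low-degree polynomial that ignores *all* hidden entries cannot evaluate even the chains $M[v]$. Such a polynomial barely changes when one step is rerouted through the next channel, and channel $J$ is invisible to it. Descending one channel costs a factor $N^2$, which we repay by doubling the number of steps. The use of slowly varying quantities is inspired by Enflo's trace argument [7].

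The first lemma does this accounting. Let $\Delta_S$ be the product of the forward difference operators in the coordinates $S$, and let $\mathrm{var}$ be the sum of the absolute differences of consecutive terms of a sequence.

**Lemma 1** *Let $n=2^J$ and $4N^4\eta n\le1$. Suppose $\theta:\{0,1,\dots\}^n\to\mathbb R$ vanishes whenever some coordinate is at least $J$, and $|\Delta_S\theta(j)|\le\eta^{|S|}N^{\mathrm{var}(0,j,0)}$ for all $j$ and $S$. Then $|\theta(0)|\le\eta n$.*

**Proof** For an interval $I\subseteq\{1,\dots,n\}$, a *term* is a polynomial $\prod_{t\in I}X_t^{j_t}\prod_{t\in S}(X_t-1)$ with $S\subseteq I$. Its *cost at level $i$* is $0$ if some $j_t\ge J$, and $\eta^{|S|}N^{\mathrm{var}(i,j,i)}$ otherwise. Let $\|q\|_{I,i}$ be the infimum of $\sum|\text{coefficient}|\cdot\text{cost}$ over all expansions of $q$ into terms. For adjacent intervals $I,I'$, the triangle inequality gives

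$$\|q\|_{I,i}\le N^2\|q\|_{I,i+1},\qquad\|qq'\|_{I\cup I',i}\le\|q\|_{I,i}\,\|q'\|_{I',i}.$$

Write $X_I=\prod_{t\in I}X_t$. Then

$$X_I^i=X_I^{i+1}-\sum_{t\in I}X_I^i\Big(\prod_{t'\in I,\,t'<t}X_{t'}\Big)(X_t-1),$$

and each term in the sum costs at most $\eta N^2$ at level $i$.

Let $g_i=\|X_I^i\|_{I,i}$ for $|I|=2^{J-i}$. Applying the identity to each half of $I$ gives $g_i\le N^4(g_{i+1}+\eta n)^2$. Since $g_J=0$, induction gives $g_i\le\eta n$ for all $i$.

Finally, the linear functional $\prod_tX_t^{j_t}\mapsto\theta(j)$ sends each term to $\Delta_S\theta(j)$, which is bounded by the term's cost at level $0$. So $|\theta(0)|\le g_0$. ∎

**Lemma 2** *Let $\Theta$ be a real polynomial of degree at most $D$ in the visible entries of a chain. Suppose $|\Theta|\le1$ on $K^6$-stable chains with value in $[-1,1]$. Then for $0\le v\le1$,*

$$|\Theta(M[v])-\Theta(M[-v])|\le102\,rD^2/K+3D^4v^2.$$

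**Proof** Let $\kappa=D^2/K$. Call a chain *tame* if it is $K^4$-stable with value in $[-1,1]$.

*Step 1: equalizing degrees.* Let $\varphi(u)=\varphi_0+\varphi_+(u)+\varphi_-(1/u)$, where $\varphi_\pm$ are polynomials of degree at most $D$ that vanish at $0$. Suppose $|\varphi(u)|\le B$ for $1/K\le|u|\le K$. We claim that

$$|\varphi_0-\varphi(1)|\le8\kappa B.\tag{3}$$

Let $B'$ be the maximum of $|\varphi_+|$ and $|\varphi_-|$ on $[-K,K]$. Markov's inequality gives $|\varphi_\pm|\le\kappa B'$ on $[-1,1]$, so $|\varphi_0-\varphi(1)|\le2\kappa B'$. For $1\le|u|\le K$ it follows that $|\varphi_\pm(u)|\le2B+3\kappa B'$. Hence $B'\le4B$, which proves Eq. 3.

Given a tame chain, replace each $M_t$ by $(u_t/u_{t-1})M_t$, where $u_0=u_r=1$ and $1/K\le|u_t|\le K$. The new chain is $K^6$-stable and has the same value. So $\Theta$ becomes a Laurent polynomial in $u_1,\dots,u_{r-1}$ bounded by $1$ on this range. Its constant term is $\Theta_=(M)$, where $\Theta_=$ consists of the monomials of $\Theta$ that have the same degree in every $M_t$.

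Extract the constant term one variable at a time using Eq. 3. All intermediate functions are bounded by $(1+8\kappa)^r\le3$. Thus, on tame chains,

$$|\Theta_=|\le3,\qquad|\Theta_=-\Theta|\le24r\kappa.$$

*Step 2: passing to the multilinear part.* Let $\Theta_1$ consist of the monomials of degree one in every $M_t$. For tame $M$, the polynomial $v\mapsto\Theta_=(vM_1,M_2,\dots,M_r)$ is bounded by $3$ on $[-1,1]$ and has linear coefficient $\Theta_1(M)$. By Markov's inequality, $|\Theta_1(M)|\le3D^2$ and the second derivative is at most $3D^4$. Therefore

$$|\Theta(M[v])-\Theta(M[-v])|\le48r\kappa+2|\Theta_1(M[1])|+3D^4v^2.\tag{4}$$

*Step 3: rerouting.* For $j\in\{0,\dots,J\}^{r-1}$, with $j_0=j_r=0$, let $\theta(j)=\Theta_1(E_{j_0j_1},\dots,E_{j_{r-1}j_r})$. This vanishes if some $j_t=J$, since one matrix then has no nonzero visible entry. Extend $\theta$ by zero.

Fix $j$ with all $j_t<J$. For $s_t\in[-K,K]$, with $s_0=s_r=0$, define row vectors $\alpha_t$ and column vectors $\beta_t$ by

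$$\alpha_t=(1-s_t)\mathbf e_{j_t}+s_t\mathbf e_{j_t+1},\qquad\beta_t=(1-s_t)(1+2s_t)\mathbf e_{j_t}+s_t(3-2s_t)\mathbf e_{j_t+1}.$$

Then $\alpha_t\beta_t=1$ identically. Consider the chain $M_t=N^{-|j_t-j_{t-1}|}\beta_{t-1}\alpha_t$. A product $M_{t'+1}\cdots M_t$ equals $\beta_{t'}\alpha_t$ times a positive scalar that is at most $N^{-|j_t-j_{t'}|}$. Its norm is thus at most $N\cdot6K^2\cdot3K\le K^4$. The value of the chain is $N^{-\mathrm{var}(0,j,0)}$, so the chain is tame. By multilinearity,

$$|\Theta_1(\beta_0\alpha_1,\dots,\beta_{r-1}\alpha_r)|\le3D^2N^{\mathrm{var}(0,j,0)}.$$

The polynomial on the left has degree at most three in each $s_t$, and equals $\theta(j+s)$ for $s\in\{0,1\}^{r-1}$. Markov's inequality, applied in each variable of $S$, gives

$$|\Delta_S\theta(j)|\le3D^2(9/K)^{|S|}N^{\mathrm{var}(0,j,0)}.$$

This is trivially true when some $j_t\ge J$. Lemma 1, with $\eta=9/K$, now gives $|\Theta_1(M[1])|=|\theta(0)|\le27r\kappa$. Substituting into Eq. 4 completes the proof. ∎

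To turn this into a constant error, we add up many chains. A *family* consists of $L$ chains, and its *total* is the sum of their values. It is *feasible* if every chain is $K^6$-stable and the total has magnitude at most $1+1/N$. Let $\mathbf M^\pm$ consist of $L$ copies of $M[\pm1/L]$. These families are feasible and have totals $\pm1$.

**Lemma 3** *Let $\Theta$ be a real polynomial of degree at most $D$ in the visible entries of a family, bounded by $1$ on feasible families. Then $|\Theta(\mathbf M^+)-\Theta(\mathbf M^-)|\le105/N$.*

**Proof** Switch the chains from $M[1/L]$ to $M[-1/L]$ one at a time. Write the chain being switched as $(M_1/N,M_2,\dots,M_r)$. The family is feasible whenever $M$ is $K^6$-stable with value in $[-1,1]$, so Lemma 2 applies with $v=N/L$. The changes sum to at most $L(102rD^2/K+3D^4N^2/L^2)\le105/N$. ∎

### 4.2 Certifying Stability

A POMDP must assign a value to every plan, so it cannot simply assume that a family is stable. We will have the plan supply a certificate of stability. The certificate must reveal nothing else, since a compression could otherwise exploit it. We use a divisibility test in the style of [8], randomized so as to be zero-knowledge in the sense of [11].

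Represent each entry $(i,j)$ of each matrix by $K^{41}$ bits. The entry is $K^6N^{-|i-j|}$ times the mean of these bits, read as signs. A bit string $\omega$ then describes a family in which every matrix has norm at most $K^7$. Call $\omega$ *valid* if all its chains are $K^7$-stable and its total has magnitude at most $1+2/N$.

Given a feasible family, we *sample* $\omega$ by drawing independent bits so that each entry has the right expectation. The probability of each bit is an affine function of its entry.

**Lemma 4** *Except with probability $e^{-N^5}$, a sample of a feasible family is valid and has total within $1/N$ of the family's total.*

**Proof** Each mean deviates by more than $K^{-20}$ with probability at most $2e^{-K/2}$, and there are at most $N^{18}$ entries. If none does, the sampled matrices satisfy $\|M'_t-M_t\|\le(J+1)K^{-14}$. We have

$$M'_s\cdots M'_t-M_s\cdots M_t=\sum_{i=s}^tM'_s\cdots M'_{i-1}(M'_i-M_i)M_{i+1}\cdots M_t.$$

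By induction on $t-s$, this has norm at most $r\cdot2K^6\cdot(J+1)K^{-14}\cdot K^6\le1/K$. So the sampled chains are $K^7$-stable, and the total moves by at most $L/K$. ∎

Validity can be decided by exact rational arithmetic, and hence by a NAND circuit of size $N^{O(1)}$. Let $\omega_i$ be the value of wire $i$. The *visible wires* are the input bits of visible entries. Over any field, acceptance is expressed by equations of the form

$$\omega_i\omega_j+\lambda\omega_l+\lambda'=0.\tag{5}$$

These are $\omega_i^2-\omega_i=0$ for each wire, $\omega_i\omega_j+\omega_l-1=0$ for each gate, and $\omega_i^2-1=0$ for the output.

Let $\mathbb F$ be the field of prime order $p$, chosen below, and let $\mathbb E$ be its extension of degree $D+1$. Call a point of $\mathbb E$ *generic* if its minimal polynomial has degree $D+1$.

- Give each wire a point $\xi_i$, which is in $\mathbb F$ if the wire is visible and is generic otherwise. Choose these with distinct minimal polynomials, whose product we call $Y$.
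- Give each equation a generic point, again with distinct minimal polynomials, whose product we call $Q$.

By the Chinese remainder theorem, there are $\sigma_1,\dots,\sigma_5\in\mathbb F[X]$ of degree less than $\deg Q$ that take the values $\xi_i,\xi_j,\xi_l,\lambda,\lambda'$ at the point of each Eq. 5. For $P\in\mathbb F[X]$, define

$$\Psi_P=P(\sigma_1)P(\sigma_2)+\sigma_4P(\sigma_3)+\sigma_5.$$

Then $Q$ divides $\Psi_P$ exactly when the values $P(\xi_i)$ satisfy all the equations. Let $\omega(P)$ be the input string whose bit $i$ is $1$ iff $P(\xi_i)=1$. If $Q$ divides $\Psi_P$, then $\omega(P)$ is valid.

Conversely, given any $\omega$, compute all wire values. Draw $P$ uniformly among the polynomials of degree less than $\deg Y+D$ with $P(\xi_i)=\omega_i$ for all wires. If $\omega$ is valid, then $W=\Psi_P/Q$ is a polynomial, and we call $(P,W)$ a *certificate* for $\omega$.

Let $d=3(\deg Y+D)\deg Q$, which does not depend on $p$. Both parts of a certificate have degree less than $d$. Choose $p$ between $4dK^{22}\deg Q$ and twice that number. Then $p=N^{O(1)}$, and there are enough points for the choices above.

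### 4.3 A POMDP of Small Width

An action is a pair $(x,C)$. Here $x$ is a vector of $12$ polynomials over $\mathbb F$ of degree less than $d$, and $C$ is a polynomial of degree less than $2d-1$. Two consecutive actions $(x,C')$, $(y,C)$ *commit to* the polynomial $C+x\cdot y$. A word of $4r$ actions thus commits to polynomials $P_1,W_1,\dots,P_r,W_r$. The four actions that commit to $P_t$ and $W_t$ form *block* $t$.

Let $\mu_t$ be the fraction of points of $\mathbb F$ at which $\Psi_{P_t}=QW_t$. Let $\nu_t$ be the fraction at which $P_t=P_{t+1}$, with $\nu_0=\nu_r=1$. All these polynomials have degree at most $4d\deg Q$. So each check either *passes*, meaning that it is a polynomial identity and the fraction is $1$, or *fails*, in which case the fraction is at most $K^{-22}$.

Let $M_t^\ell$ be matrix $t$ of chain $\ell$ in the family described by $\omega(P_t)$. Define

$$G^\ell_{s,t}=(\mu_s\cdots\mu_t)(\nu_s\cdots\nu_{t-1})\,M^\ell_s\cdots M^\ell_t,\qquad\Phi=\sum_{\ell=1}^L(G^\ell_{1,r})_{00},$$

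where empty products are the identity.

The states of the POMDP are the words of at most $4r$ actions, together with an absorbing sink. Each action is appended to the current word, except that words of length $4r$ move to the sink. There is a single observation. The reward is $\Phi/(1+2/N)$ on words of length $4r$, and zero elsewhere.

**Lemma 5** *This POMDP has $\|V^\pi\|_\infty\le1$ for all $\pi$, and $w_k\le K^{21}N^{-2J}$ for $k\ge p^{400}$.*

**Proof** Suppose $n$ of the checks in $G^\ell_{s,t}$ fail. The interval splits into at most $2n+1$ pieces, each a single block or a run in which all checks pass. The matrices of such a run come from one valid string. So the product over each piece has norm at most $K^7$, and

$$\|G^\ell_{s,t}\|\le K^{7(2n+1)-22n}=K^{7-8n}.$$

If no check in the word fails, $\Phi$ is the total of a valid string. Otherwise $|\Phi|\le L/K$. Hence all values lie in $[-1,1]$.

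For any $t$ we can write

$$\Phi=\nu_{t-1}\mu_t\nu_t\sum_\ell\big(G^\ell_{1,t-1}M^\ell_tG^\ell_{t+1,r}\big)_{00}.$$

Let $\Phi_t$ be the same expression with the hidden entries of each $M^\ell_t$ set to zero. A hidden entry $(i,j)$ has $i+|i-j|+j=2J$, so

$$|\Phi-\Phi_t|\le L(2J+1)K^{20}N^{-2J}\le K^{21}N^{-2J}.$$

Split the word at the start of block $t$ or inside it. Expand $\nu_{t-1}$, $\mu_t$, $\nu_t$ and the visible entries as averages over points of $\mathbb F$. Each resulting term uses the $52$ polynomials of block $t$ only through their values at seven points: one for each $\nu$, four for $\mu_t$, and one for the bit.

For a fixed suffix, $\Phi_t$ is therefore a linear combination of the following functions of the prefix. Each is $(G^\ell_{1,t-1})_{0i}$ times the indicator that $P_{t-1}$, and the polynomials of block $t$ supplied so far, take prescribed values at seven prescribed points. There are at most $L(J+1)p^{7+7\cdot53}$ such functions, and they do not depend on the suffix.

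On words of a given length less than $4r$, each $V^\pi$ equals $\Phi$ with a fixed suffix, times a factor in $[0,1]$. On words of length $4r$ it is $R$ or $0$. Taking the functions above for all lengths, together with $R$, gives the required subspace. ∎

### 4.4 Max-norm Lower Bound

The reward needs only a few evaluations of each committed polynomial at a time. We now show that a function of exponential rank can extract little more. The ingredients are the discrepancy of the inner product [4] and its evaluation through polynomial encodings [1]. Proofs that hide information from space-bounded readers go back at least to [2] (see also [5]), and reductions from rank to degree are familiar from [18].

Let $\chi(v)=e^{2\pi iv/p}$. For a linear functional $h$ on polynomials of degree less than $2d-1$, let $\mathrm{rk}\,h$ be the rank of the Hankel matrix $(h(X^{i+j}))_{0\le i,j<d}$. Given a complex function $g(x;y,C)$ and a polynomial $P$ of degree less than $d$, Fourier expansion in $C$ gives

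$$(\mathcal Og)(P):=\mathbf E_{x,y}\,g(x;y,P-x\cdot y)=\sum_hc_h\,\chi(h(P)),$$

$$c_h=\mathbf E_{x,y,C}\,g(x;y,C)\,\chi(-h(C+x\cdot y)),$$

where all expectations are uniform. Let $\mathcal O'g$ be the part of the sum with $\mathrm{rk}\,h\le N$.

**Lemma 6** *The sum $\mathcal O'g$ has at most $p^{4N+2}$ terms, and each depends on $P$ only modulo some monic polynomial of degree at most $N$. If $|g|\le B$, and $g$ has rank at most $4^N$ as a matrix with rows $x$ and columns $(y,C)$, then $|\mathcal Og-\mathcal O'g|\le2^{-N}B$.*

**Proof** Let $\mathrm{rk}\,h\le\rho<d$. The first $\rho+1$ columns of the Hankel matrix are dependent. So there is a monic $U$ of degree at most $\rho$ with $h(UX^i)=0$ for all $i<d$. Hence $h(P)$ depends only on $P\bmod U$.

It follows that $h(1),\dots,h(X^{d-1})$ are determined by $U$ and $\deg U$ initial values, leaving at most $p^{2\rho+1}$ possibilities. Reversing the sequence gives the same bound for $h(X^{d-1}),\dots,h(X^{2d-2})$. So at most $p^{4\rho+2}$ functionals have rank at most $\rho$. This also holds for $\rho=d$.

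Now let $\mathrm{rk}\,h=\rho$ and $n=p^{12d}$. The $n\times n$ matrix $\mathbf E_C\,g(x;y,C)\chi(-h(C))$ has rank at most $4^N$ and entries bounded by $B$. Its trace norm is thus at most $2^NnB$. The bilinear form $h(x\cdot y)$ has rank $12\rho$, so by orthogonality of characters the matrix $\chi(-h(x\cdot y))$ has spectral norm $np^{-6\rho}$. Therefore $|c_h|\le2^NBp^{-6\rho}$. The omitted terms sum to at most $2^NB\sum_{\rho>N}p^{2-2\rho}\le2^{-N}B$. ∎

**Lemma 7** *If $H>4r$, $\gamma^{4r}\ge1/2$ and $m\le2^N$, then the POMDP of Section 4.3 has $e_m\ge\gamma^{4r}(1-O(1/N))$.*

**Proof** Take a compression with error $\epsilon\le1$. For each word of length $4r$, consider the plan that plays it, collects the reward and stops. Let $g$ be the compressed value of this plan at the empty word, multiplied by $(1+2/N)\gamma^{-4r}$. Then

$$|g-\Phi|\le\epsilon':=(1+2/N)\gamma^{-4r}\epsilon,\qquad|g|\le4.$$

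A prefix affects $g$ only linearly, through its compressed belief and its accumulated reward. So $g$ has rank at most $m+1\le4^N$ across every split.

Set the unused polynomials $C'$ to zero, and apply $\mathcal O'$ to the $2r$ commitments from left to right. Each application is a linear operation on earlier variables, so it preserves the rank bound for later commitments. By Lemma 6, it increases the maximum modulus by a factor of at most $1+2^{-N}$. Since $\mathcal O$ is an average, telescoping shows that the result $g'$ is within $4((1+2^{-N})^{2r}-1)\le1/N$ of the result of applying $\mathcal O$ everywhere.

Now set every $(P_t,W_t)$ equal to the same pair $(P,W)$. If this pair is a certificate for $\omega$, all checks pass on every word in the average. Therefore

$$|g'(P,W)-\mathrm{total}(\omega)|\le\epsilon'+1/N.\tag{6}$$

The function $g'$ is a sum of at most $p^{2r(4N+2)}\le p^D$ terms, each of modulus at most $4$. Fix one term. It depends only on $P$ and $W$ modulo a monic $U$ of degree at most $2rN$. All irreducible factors of $Q$ have degree $D+1$, so $Q$ is invertible modulo $U$. Substitute $W\equiv Q^{-1}\Psi_P\pmod U$. The term becomes a function of $P$ alone, with the same bound on its modulus and the same values on certificates.

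For $i=1,2,3$, let $U_i$ be the characteristic polynomial of multiplication by $\sigma_i$ on $\mathbb F[X]/(U)$. By the Cayley–Hamilton theorem, $U_i(\sigma_i)\equiv0\pmod U$. So $P(\sigma_i)\bmod U$ is determined by $P\bmod U_i$. The term thus depends only on $P$ modulo $U^*=UU_1U_2U_3$, which has degree at most $8rN\le D$.

For any $\omega$, valid or not, draw $P$ as in Section 4.2. Then $P=P_\omega+YP'$, where $P_\omega$ is fixed and $P'$ is uniform of degree less than $D$. So $P\bmod U^*$ is uniform among the residues congruent to $P_\omega$ modulo $\gcd(Y,U^*)$. This gcd has degree at most $D$, so its factors all have the form $X-\xi_i$ for visible wires $i$. Hence the expectation of the term depends only on at most $D$ visible bits of $\omega$.

Let $q(\omega)$ be the real part of the sum of these expectations. It is a polynomial of degree at most $D$ in the visible bits, and $|q|\le4p^D$ everywhere. By Eq. 6, it is within $\epsilon'+1/N$ of the total on valid strings.

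Finally, let $\Theta$ be the expectation of $q$ on a sample of a family. This is a polynomial of degree at most $D$ in the visible entries. Since $p^D\le e^{N^4}$, Lemma 4 shows that $\Theta$ is within $\epsilon'+3/N$ of the total on every feasible family. In particular, $|\Theta|\le4$ there. Lemma 3 now gives

$$2-2\epsilon'-6/N\le|\Theta(\mathbf M^+)-\Theta(\mathbf M^-)|\le420/N.$$

So $\epsilon'\ge1-213/N$. ∎

**Proof of Theorem 3** Fix an absolute constant $\tau\ge2$ such that $p^{400}\le N^\tau$. Choose $N=\lfloor k^{1/\tau}\rfloor$ and $J=\lfloor(\log_2H)/(2\tau)\rfloor$. For $H_0$ large enough, we have $r\le N$, $4r\le H/1000$ and $J\ge483$.

Lemma 5 gives $w_k\le N^{483-2J}\le N^{-J}$. Since $\gamma^{4r}\ge0.999$, Lemma 7 gives $e_m\ge0.99$ for $m\le2^N$. Both claims follow for a sufficiently small $c$. The upper bound on $e_m/w_k$ is Theorem 2. ∎

### 4.5 Structured and Discounted POMDPs

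The large action set is only a convenience. Write each coefficient in binary, read modulo $p$, and let each action supply one bit. The value of a polynomial at a point is the sum of the contributions of its bits. So Lemma 5 also holds for a split inside a polynomial, using the part supplied so far. Lemma 7 holds once we fix one binary representation of each coefficient.

Words now have length $N^{\Theta(1)}$. A state consists of that many bits and a counter, and $\Phi$ is computed by a circuit of polynomial size. Taking $\gamma=1$, $J=\lfloor\log_2(N-1)\rfloor$ and $H$ one more than the word length gives the following.

**Corollary 1** *For infinitely many $H$, there is a POMDP with two actions, $O(H)$ binary state variables, transitions and rewards given by circuits of size $H^{O(1)}$, and values in $[-1,1]$, with both of these properties:*

1. *A compression of dimension $H^{O(1)}$, with a linear compression map and nonlinear dynamics, has error $H^{-\Omega(\log H)}$.*
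2. *Every linear compression with error below $0.99$ has dimension $2^{H^{\Omega(1)}}$.*

The lower bound also applies to the discounted infinite-horizon setting of [15], with $\gamma=1-1/H$. The POMDP of Section 4.3 pays nothing after step $4r$, so the width bound is unchanged. In Lemma 7, we follow every word by the same infinite continuation, and the rank of $g$ is still at most $m+1$.

## 5 Concluding Remarks

For lossless compression, representing the value functions and computing them with linear dynamics require the same dimension. We have shown that for lossy compression the two errors can differ by a factor $k^{\Theta(\log H)}$, and that exponentially many extra dimensions do not close the gap. Our lower bound uses only the rank of the compressed values from one initial state. It therefore also applies to time-varying compressions, to linear predictive state representations, and to max-norm approximation by weighted automata and tensor trains.

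These results have limits. The lower bound is asymptotic, with very large constants. It concerns policy evaluation, and a model with inaccurate values might still select a good policy. Theorems 1 and 2 establish existence and do not give efficient algorithms.

It would be interesting to determine the factor when $H$ is much larger than $k$, and whether it is also necessary in the trace-norm setting of [9]. It would also be useful to identify structure in the dynamics under which the factor becomes polynomial.
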